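\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{{\mathbb R}}
\DeclareMathOperator{\Eff}{Eff}
\DeclareMathOperator{\rint}{int}
\DeclareMathOperator{\diam}{diam}

\title[Non-genericity of well-posed quasiconvex problems]{Non-genericity of well-posed quasiconvex vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{vector optimization, well-posedness, quasiconvexity, genericity}

\subjclass[2020]{90C26, 90C29, 49K40, 26B25}

\begin{document}

\begin{abstract}
We study well-posedness in the sense of Dentcheva and Helbig for objective functions $f:X\to Y$ between Banach spaces, where $Y$ is ordered by a closed convex pointed cone with nonempty interior. Well-posedness is known to be generic among scalar quasiconvex problems and among cone-convex vector problems. We ask whether it is generic among $*$-quasiconvex problems, those whose positive linear scalarizations are all quasiconvex, and we show that even density can fail. If $\dim X\ge2$ and $\dim Y\ge3$, then for every ordering cone there is a Lipschitz $*$-quasiconvex function such that every nearby $*$-quasiconvex function is constant on a fixed open set of efficient solutions. For suitable $Y$, for instance the bounded Lipschitz functions with the pointwise order, there is a nonempty open set of lower semicontinuous $*$-quasiconvex problems which have efficient solutions and are well-posed at none of them. Both results have counterparts for cone-quasiconvex functions.
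\end{abstract}

\maketitle

\section{Introduction}

A scalar minimization problem is well-posed in the sense of Tykhonov when it has a unique solution which attracts every minimizing sequence. Individual problems often lack this property, but in many classes the typical problem has it (see e.g. \cite{dz,lucchetti}). Convexity is not needed for such a conclusion: Ioffe, Lucchetti and Revalski \cite{ilr} obtain it both for convex and for quasiconvex continuous functions.

For vector problems several notions of well-posedness are available, and they are compared in \cite{mmr}. We use the pointwise notion of Dentcheva and Helbig \cite{dh}, called DH-well-posedness. Rocca \cite{rocca} proved that an arbitrarily small perturbation makes a vector problem DH-well-posed at any prescribed efficient solution. He also proved that a generic cone-convex problem is DH-well-posed at some efficient solution. His paper considers $*$-quasiconvex functions too, in order to compare the hypotheses of its two density theorems. However, the perturbations used there preserve cone-convexity and in general destroy $*$-quasiconvexity. Sufficient conditions for the well-posedness of an individual quasiconvex vector problem are given in \cite{cgr,cpr}.

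Genericity thus survives the passage from convex to quasiconvex scalar functions, and the passage from scalar to vector convex functions. In this paper we ask whether it survives both at once. To our knowledge the question has not been considered. The answer is negative, in two ways.
\begin{itemize}
\item[1.] Let $\dim X\ge2$ and $\dim Y\ge3$. For every ordering cone there is a nonempty open set of $*$-quasiconvex functions which are all constant on the same open set of efficient solutions (Theorem \ref{plateau}). This happens already near a piecewise affine problem with two variables and three objectives.
\item[2.] Let $\dim X\ge2$. For suitable infinite-dimensional $Y$ there is a nonempty open set of lower semicontinuous $*$-quasiconvex problems which have efficient solutions and are ill-posed at each of them (Theorem \ref{main}).
\end{itemize}

The cause is that the scalarizations of a vector function satisfy linear relations, so they cannot be perturbed one at a time. The idea that additive relations restrict quasiconvex functions goes back at least to the work of Debreu and Koopmans \cite{dk} and Crouzeix and Lindberg \cite{cl} on additively decomposed functions. Ararat, Bilir and Mastrogiacomo \cite{abm} use it to show that certain $*$-quasiconvex risk measures are convex. Those results assume an exact decomposition or a locality property. Here the only assumption on the form of the perturbed function is that it is uniformly close to a given one on a bounded set.

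The paper is organized as follows. Section \ref{preliminaries} fixes the notation and collects properties of quasiconvex vector functions. Section \ref{wp} recalls the known positive results and states the two questions we study. In Section \ref{density} we disprove density at a prescribed solution, and in Section \ref{genericity} we disprove genericity.

\section{Preliminaries}\label{preliminaries}

Throughout, $X$ and $Y$ are real Banach spaces and $C\subseteq Y$ is a closed convex pointed cone with $\rint C\neq\emptyset$. We write $y\le_C y'$ when $y'-y\in C$, and $t_+=\max\{t,0\}$ for $t\in\RR$. We fix $k^0\in\rint C$ and put
\[
C^*=\{\xi\in Y^*:\langle\xi,c\rangle\ge0\ \ \forall c\in C\},\qquad
G=\{\xi\in C^*:\langle\xi,k^0\rangle=1\}.
\]
The set $G$ is a weak$^*$-compact base of $C^*$, and $y\in C$ if and only if $\langle\xi,y\rangle\ge0$ for all $\xi\in G$. In particular $C^*$ separates the points of $Y$.

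Given $f:X\to Y$ we consider the problem
\begin{equation}\tag{$X,f$}
\min f(x),\quad x\in X.
\end{equation}
A point $\bar x$ is an efficient solution when $f(x)\le_Cf(\bar x)$ implies $f(x)=f(\bar x)$. The set of these points is $\Eff(X,f)$. For $\xi\in Y^*$ and $y\in Y$ we set
\[
f_\xi(x)=\langle\xi,f(x)\rangle,\qquad L_f^C(y)=\{x\in X:f(x)\le_Cy\}.
\]
The function $f$ is $C$-lower semicontinuous ($C$-lsc) when all the level sets $L^C_f(y)$ are closed. Sets of functions always carry the topology of uniform convergence on bounded sets.

\begin{definition}\cite{luc,jon}
A function $f:X\to Y$ is called
\begin{itemize}
\item[1.] $C$-convex, if $f_\xi$ is convex for every $\xi\in C^*$;
\item[2.] $*$-quasiconvex, if $f_\xi$ is quasiconvex for every $\xi\in C^*$;
\item[3.] $C$-quasiconvex, if $L^C_f(y)$ is convex for every $y\in Y$.
\end{itemize}
\end{definition}

Each property implies the next. It is known that $*$-quasiconvexity coincides with the natural quasiconvexity of \cite{tanaka} (see e.g. \cite{abm}). We need one implication.

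\begin{proposition}\label{natural}
If $g$ is $*$-quasiconvex and $z\in[x,a]$, then there is $\mu\in[0,1]$ with $g(z)\le_C(1-\mu)g(x)+\mu g(a)$.
\end{proposition}

\begin{proof}
Otherwise $g(z)$ can be strictly separated from the closed convex set $[g(x),g(a)]-C$. This gives $\xi\in C^*$ with $g_\xi(z)>\max\{g_\xi(x),g_\xi(a)\}$.
\end{proof}

\begin{theorem}\cite{bbp}\label{extreme}
A function $g:X\to Y$ is $C$-quasiconvex if and only if $g_\xi$ is quasiconvex for every extreme point $\xi$ of $G$.
\end{theorem}

We say that $C$ is \emph{smooth} when $3\le\dim Y<\infty$ and every relative boundary point of $G$ is extreme. The second-order cone $\{(t,y):t\ge\|y\|_2\}$ in $\RR^m$, $m\ge3$, is an example. We conclude with two lemmas on the behavior of quasiconvex functions along segments.

\begin{lemma}\label{transfer}
Let $\xi\in G$ and $g:X\to Y$. Assume that either
\begin{itemize}
\item[(a)] $g$ is $*$-quasiconvex, or
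\item[(b)] $C$ is smooth and $g$ is $C$-quasiconvex.
\end{itemize}
If $z\in[x,a]$, $g_\xi(a)<g_\xi(z)$ and $g_\xi(x)\le g_\xi(z)$, then $g(z)\le_Cg(x)$.
\end{lemma}

\begin{proof}
Put $y=g(x)-g(z)$ and $G'=\{\zeta\in G:g_\zeta(a)<g_\zeta(z)\}$. The set $G'$ is a neighborhood of $\xi$ in $G$. If $\zeta\in G'$ and $g_\zeta$ is quasiconvex, then $\langle\zeta,y\rangle\ge0$. In case (a) this applies to all of $G'$.

In case (b) we have $\dim G\ge2$, so every $\zeta\in G'$ lies on a possibly degenerate chord of $G$ along which $\langle\cdot,g(z)-g(a)\rangle$ is constant. The endpoints of this chord belong to $G'$ and are extreme in $G$. By Theorem \ref{extreme} we again get $\langle\zeta,y\rangle\ge0$.

Since $\langle\xi,y\rangle\le0$, the linear function $\langle\cdot,y\rangle$ has a local minimum on $G$ at $\xi$, with value $0$. This minimum is global, so $y\in C$.
\end{proof}

\begin{lemma}\label{radial}
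Let $g$ be $*$-quasiconvex and $C$-lsc, and let $g(x)\not\le_Cg(a)$. Then for every $\alpha>0$ the open segment $(x,a)$ meets $L^C_g(g(x)+\alpha k^0)$.
\end{lemma}

\begin{proof}
Take $x_n\in(x,a)$ with $x_n\to x$, and let $\mu_n$ be given by Proposition \ref{natural} for $z=x_n$. We may assume $\mu_n\to\mu$. For every $\alpha>0$ and all large $n$,
\[
g(x_n)\le_C(1-\mu)g(x)+\mu g(a)+\alpha k^0.
\]
Level sets are closed, so the same inequality holds with $x$ in place of $x_n$. Letting $\alpha\to0$ gives $\mu(g(a)-g(x))\in C$. Hence $\mu=0$, and the displayed inequality is the assertion.
\end{proof}

\section{Well-posedness for scalar and vector problems}\label{wp}

\subsection{Scalar quasiconvex problems}

For $f:X\to\RR$, problem $(X,f)$ is Tykhonov well-posed (T-wp) when it has a minimizer to which all minimizing sequences converge. The next elementary facts show how freely a scalar quasiconvex function can be perturbed.

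\begin{proposition}\label{scalar}
Let $f:X\to\RR$ be quasiconvex.
\begin{itemize}
\item[1.] If $\bar x$ minimizes $f$, then the quasiconvex functions
\[
f_n(x)=\max\{f(x),f(\bar x)+\tfrac1n\|x-\bar x\|\}
\]
converge to $f$, and each $(X,f_n)$ is T-wp with solution $\bar x$.
\item[2.] If $f$ is constant on a nonempty open convex set $W$, then $f$ is a uniform limit of quasiconvex functions which are not constant on $W$.
\end{itemize}
\end{proposition}

\begin{proof}
Part 1 is immediate. For part 2 let $f=t$ on $W$. By separation there is a closed half-space $H\supseteq\{f<t\}$ whose boundary meets $W$. Add $\varepsilon>0$ to $f$ outside the convex set $A=H\cap\{f\le t\}$. Every sublevel set of the new function is either $A$ or a sublevel set of $f$.
\end{proof}

\subsection{Vector problems}

\begin{definition}\cite{dh}
Problem $(X,f)$ is DH-well-posed (DH-wp) at $\bar x\in\Eff(X,f)$ when
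\[
\inf_{\alpha>0}\diam L^C_f(f(\bar x)+\alpha c)=0\qquad\forall c\in C.
\]
\end{definition}

These level sets contain $f^{-1}(f(\bar x))$, so DH-well-posedness requires $f^{-1}(f(\bar x))=\{\bar x\}$. We recall the positive results of Rocca.

\begin{theorem}\cite[Theorems 4.1 and 5.3]{rocca}\label{known}
\begin{itemize}
\item[1.] Let $\bar x\in\Eff(X,f)$ and $f_n(x)=f(x)+\frac1n\|x-\bar x\|k^0$. Then $f_n\to f$, $\bar x\in\Eff(X,f_n)$, and $(X,f_n)$ is DH-wp at $\bar x$.
\item[2.] Among the $C$-convex $C$-lsc functions, those for which $(X,f)$ is DH-wp at some efficient solution contain a dense $G_\delta$ set.
\end{itemize}
\end{theorem}

In part 1 the functions $f_n$ are $C$-convex whenever $f$ is. Let $\mathcal Q$ be the set of $*$-quasiconvex $C$-lsc functions from $X$ to $Y$. Theorem \ref{known}, Proposition \ref{scalar} and \cite{ilr} suggest two questions.
\begin{itemize}
\item[(D)] Given $f\in\mathcal Q$ and $\bar x\in\Eff(X,f)$, is $f$ a limit of functions $f_n\in\mathcal Q$ such that $(X,f_n)$ is DH-wp at $\bar x$?
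\item[(G)] Do the functions $f\in\mathcal Q$ such that $(X,f)$ is DH-wp at some efficient solution contain a dense $G_\delta$ subset of $\mathcal Q$?
\end{itemize}

On a nonreflexive space a scalar quasiconvex function can be unbounded below on a ball, and then no nearby problem has a solution. To exclude this trivial obstruction, we look for counterexamples to (G) which are bounded on bounded sets and near which all problems have efficient solutions.

\section{Non-density of DH-well-posedness at a prescribed solution}\label{density}

Up to Example \ref{pareto} we assume $\dim X\ge2$ and $\dim Y\ge3$. We construct a function which is constant on a triangle and leaves this value in a different direction across each side. Quasiconvexity will force six scalarizations of any nearby function to be monotone, and a linear relation will force them to be constant.

Whenever $i,j,k$ appear together, $\{i,j,k\}=\{1,2,3\}$. Choose linearly independent $\ell_1,\ell_2\in X^*$ and put $\ell_3=-\ell_1-\ell_2$. Write $X=X_0\oplus Z$ with $Z=\ker\ell_1\cap\ker\ell_2$, and let $P$ be the projection onto $Z$ along $X_0$. Let $w_{ij}=-w_{ji}\in X_0$ be the vector with $\ell_i(w_{ij})=1$, $\ell_j(w_{ij})=-1$ and $\ell_k(w_{ij})=0$. Define
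\begin{align*}
N(x)&=\max\{-\ell_1(x),-\ell_2(x),-\ell_3(x),\|Px\|\},\\
W&=\{x:\ell_1(x),\ell_2(x),\ell_3(x)<\tfrac9{10},\ \|Px\|<1\},\\
K_i&=\{x:\ell_i(x)=\tfrac{31}{30},\ N(x)\le\tfrac{59}{30}\}.
\end{align*}
The function $N$ is convex and Lipschitz, with bounded sublevel sets. The set $W$ is an open convex neighborhood of $0$ on which $N<\frac95$.

The ray from $x\in W$ in the direction $w_{ij}$ meets the hyperplane $\ell_i=\frac{31}{30}$. At the meeting point $\ell_k$ and $P$ have the same values as at $x$, and $\ell_j>-\frac{58}{30}$. Hence $N\le\frac{58}{30}$ there. Since $W$ is bounded, there is $r>0$ such that the balls $V_{ij}=\{v\in X:\|v-w_{ij}\|<r\}$ satisfy
\begin{equation}\label{ray}
\{x+tv:t>0\}\cap K_i\neq\emptyset\qquad\forall x\in W,\ \forall v\in V_{ij}.
\end{equation}

\begin{lemma}\label{cone}
There exist $d_1,d_2,d_3\in Y$ and, for the six pairs $i\ne j$, functionals $\xi_{ij}\in G$ and vectors $v_{ij}\in V_{ij}\cap X_0$ such that:
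\begin{itemize}
\item[1.] every $\xi\in C^*$ is negative on at most one of $d_1,d_2,d_3$;
\item[2.] $\langle\xi_{ij},d_i\rangle<0$;
\item[3.] $\sum_{i\neq j}\xi_{ij}\otimes v_{ij}=0$ in $Y^*\otimes X_0$.
\end{itemize}
If $C$ is smooth, the $\xi_{ij}$ are extreme points of $G$.
\end{lemma}

\begin{proof}
Since $C^*$ separates points, it contains three linearly independent functionals. Let $E$ be their span. Then $S=G\cap E$ is a compact convex set of dimension two; its boundary $\partial S$ is taken in its own plane.

A plane convex body is the intersection of its supporting half-planes at the boundary points where the supporting line is unique. Hence we can choose three such points $m_1,m_2,m_3\in\partial S$ whose supporting lines are distinct. None of these points lies on the supporting line of another.

Let $\lambda_k$ be a nonzero linear form on $E$ which is nonnegative on $S$ and vanishes at $m_k$. The matrix $A=(a_{pq})$, $a_{pq}=\lambda_p(m_q)$, has zero diagonal and positive entries elsewhere. Therefore
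\[
\det A=a_{12}a_{23}a_{31}+a_{13}a_{21}a_{32}>0,
\]
and $m_1,m_2,m_3$ is a basis of $E$. The dual basis $\delta_1,\delta_2,\delta_3$ satisfies $\lambda_k=a_{ki}\delta_i+a_{kj}\delta_j$.

The line $\delta_i=0$ passes through $m_j$ and $m_k$ and does not support $S$. Thus $\delta_i<0$ on one of the two open arcs of $\partial S$ joining these points. So we can choose $\xi_{ij}\in\partial S$ arbitrarily close to $m_k$ with $\delta_i(\xi_{ij})<0$.

If $\xi_{ij}$ and $\xi_{ji}$ were both equal to $m_k$, relation 3 would hold with $v_{ij}=w_{ij}$. When they are close to $m_k$, the functionals $\xi_{12},\xi_{13},\xi_{23}$ still form a basis of $E$. Put $v_{ij}=w_{ij}$ for $i>j$. Relation 3 then determines $v_{12},v_{13},v_{23}\in X_0$ uniquely, as continuous functions of the $\xi_{ij}$. We fix the $\xi_{ij}$ so close to the points $m_k$ that $v_{ij}\in V_{ij}$.

The elements of $C$, regarded as linear forms on $E$, make up a convex cone whose positive polar is $C^*\cap E$. By the bipolar theorem each $\lambda_k$ lies in the closure of this cone. Choose $c_k\in C$ whose restriction to $E$ is close to $\lambda_k$, and define $d_1,d_2,d_3\in Y$ by the invertible system
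\[
a_{ki}d_i+a_{kj}d_j=c_k,\qquad k=1,2,3.
\]
These equations give property 1. If the approximations are close enough, the restriction of $d_i$ to $E$ is so close to $\delta_i$ that property 2 holds. Finally, in finite dimension $\partial S$ lies in the relative boundary of $G$, which gives the last assertion.
\end{proof}

Choose $M>0$ with $Mk^0+d_i\in C$ for $i=1,2,3$. Put
\[
s_i(x)=(\ell_i(x)-1)_+,\qquad q=s_1+s_2+s_3+N-2,
\]
and
\begin{equation}\label{tripod}
f(x)=\sum_{i=1}^3s_i(x)\,d_i+q(x)_+\,Mk^0.
\end{equation}

\begin{proposition}\label{quasi}
The function \eqref{tripod} is Lipschitz and $*$-quasiconvex. Moreover
\begin{equation}\label{values}
f=0\ \text{ on }W,\qquad f=\tfrac1{30}d_i\ \text{ on }K_i,\qquad (N-2)Mk^0\le_Cf\ \text{ on }X.
\end{equation}
\end{proposition}

\begin{proof}
The Lipschitz property and the value on $W$ are clear. On $K_i$ we have $\ell_j,\ell_k\le\frac{28}{30}$, so $s_j=s_k=0$ and $q\le0$. The inequality in \eqref{values} follows from $q_+\ge q$ and $Mk^0+d_i\in C$.

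Let $\xi\in C^*$ be normalized by $\langle\xi,Mk^0\rangle=1$, and put $b_i=\langle\xi,d_i\rangle\ge-1$. Then $f_\xi=\sum b_is_i+q_+$, which is convex if all $b_i\ge0$. Otherwise, by Lemma \ref{cone}, we may assume $b_1<0\le b_2,b_3$.

For $t<0$ we have
\[
\{f_\xi\le t\}=\{b_1(\ell_1-1)+b_2s_2+b_3s_3+q_+\le t\},
\]
because the two functions agree where $\ell_1\ge1$ and are nonnegative elsewhere. This set is convex.

For $t\ge0$ we claim that
\[
\{f_\xi\le t\}=\Big\{\sum b_is_i+q\le t\Big\}\cap\{b_2s_2+b_3s_3\le t\}.
\]
The right-hand side is convex, since $\sum b_is_i+q=\sum(1+b_i)s_i+N-2$. The inclusion $\supseteq$ follows from $b_1s_1\le0$. For $\subseteq$ it suffices to prove $b_2s_2+b_3s_3\le(f_\xi)_+$. This is clear where $s_1=0$ and where $s_2=s_3=0$. At any other point two of the $\ell_i$ exceed $1$, so $N>2$ and $q\ge s_1$. There $f_\xi\ge(1+b_1)s_1+b_2s_2+b_3s_3\ge b_2s_2+b_3s_3$.
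\end{proof}

In the next theorem no continuity of $g$ is required.

\begin{theorem}\label{plateau}
Let $\dim X\ge2$ and $\dim Y\ge3$, and let $f$ be given by \eqref{tripod}. There is $\varepsilon>0$ with the following property. If $g:X\to Y$ is $*$-quasiconvex and $\|g(x)-f(x)\|\le\varepsilon$ on the bounded set $\{N\le3\}$, then
\[
g\text{ is constant on }W\qquad\text{and}\qquad W\subseteq\Eff(X,g).
\]
If $C$ is smooth, the same holds for $C$-quasiconvex $g$.
\end{theorem}

\begin{proof}
Write $u_{ij}=g_{\xi_{ij}}$. These six functions are quasiconvex; in the smooth case this follows from Theorem \ref{extreme}. By \eqref{values} and Lemma \ref{cone} we can choose $\varepsilon$, independently of $g$, so that
\begin{gather}
u_{ij}(a)<u_{ij}(x)\qquad\forall a\in K_i,\ \forall x\in W,\label{gap}\\
g(x)-g(0)\in\rint C\qquad\text{whenever }N(x)=3.\label{wall}
\end{gather}

\emph{Step 1: each $u_{ij}$ is constant on $W$.}
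Let $x$ and $x'=x+tv$ belong to $W$, with $t>0$ and $v\in V_{ij}$. By \eqref{ray} the ray from $x$ through $x'$ contains a point $a\in K_i$. Since $W$ is convex and $a\notin W$, we have $x'\in[x,a]$. Quasiconvexity and \eqref{gap} give $u_{ij}(x')\le u_{ij}(x)$. So $u_{ij}$ is nonincreasing on $W$ in every direction of $V_{ij}$.

Let $F\supseteq X_0$ be a finite-dimensional subspace of $X$. On $W\cap F$ the functions $u_{ij}$ are bounded, and they are Lebesgue measurable because their sublevel sets are convex. Their distributional derivatives satisfy $\partial_vu_{ij}\le0$ for $v\in V_{ij}\cap F$. On the other hand $\partial_vg_\xi$ is bilinear in $(\xi,v)$ for $\xi$ in the span of the $\xi_{ij}$. Relation 3 of Lemma \ref{cone} therefore gives
\[
\sum_{i\ne j}\partial_{v_{ij}}u_{ij}=0.
\]
All the terms are nonpositive, so all of them vanish.

Given $w\in F$, we have $v_{ij}\pm tw\in V_{ij}$ for small $t>0$. Hence $\pm\partial_wu_{ij}\le0$, and $u_{ij}$ equals a constant almost everywhere on $W\cap F$. For each $x\in W\cap F$, this constant is attained at some $x+tv\in W\cap F$ and at some $x-tv'\in W\cap F$, with $t>0$ and $v,v'\in V_{ij}$. By monotonicity it is attained at $x$. Since $F$ is arbitrary, Step 1 follows.

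\emph{Step 2: $g$ is constant on $W$.}
Take $x,x',a$ as in Step 1, with $v\in V_{12}$. We have $u_{12}(a)<u_{12}(x')=u_{12}(x)$, so Lemma \ref{transfer} gives $g(x')\le_Cg(x)$. Since $-v\in V_{21}$, the same argument gives $g(x)\le_Cg(x')$. Thus $g$ is constant in $W$ along every direction of $V_{12}$. For small $t>0$, the points $x+tw_{12}-tv$ with $v\in V_{12}$ form a neighborhood of $x$ in $W$. So $g$ is locally constant on the connected set $W$.

\emph{Step 3: the points of $W$ are efficient.}
Let $g(y)\le_Cg(0)$. The convex set $L^C_g(g(0))$ contains $0$ and $y$, and by \eqref{wall} it misses $\{N=3\}$. Hence $N(y)<3$, which gives $\|Py\|<3$ and $\ell_1(y),\ell_2(y),\ell_3(y)<6$. Choose $i$ with $\ell_i(y)\le0$ and put
\[
a=\tfrac{31}{60}(w_{ij}+w_{ik})\in K_i,\qquad z=\tfrac16y+\tfrac56a.
\]
Then $\ell_i(z)\le\frac{31}{36}$, $\ell_j(z),\ell_k(z)\le\frac{41}{72}$ and $\|Pz\|<\frac12$. So $z\in W$ and $g(z)=g(0)$. We have $u_{ij}(a)<u_{ij}(z)$ and $u_{ij}(y)\le u_{ij}(z)$. Lemma \ref{transfer} gives $g(0)=g(z)\le_Cg(y)$, whence $g(y)=g(0)$.
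\end{proof}

\begin{corollary}
Let $g$ be as in Theorem \ref{plateau}. Then $(X,g)$ is DH-wp at no point of $W$, so question {\rm(D)} has a negative answer whenever $\dim X\ge2$ and $\dim Y\ge3$. Moreover $g$ is not real analytic, and some $g_\xi$ with $\xi\in C^*$ has a local minimizer which is not global.
\end{corollary}

\begin{proof}
The function $g$ is constant on $W$, and \eqref{gap} shows that $g_{\xi_{12}}$ takes smaller values on $K_1$.
\end{proof}

In particular, the functions whose positive linear scalarizations are all strictly quasiconvex, or all pseudoconvex, are not dense in $\mathcal Q$.

\begin{example}\label{pareto}
Let $X=\{x\in\RR^3:x_1+x_2+x_3=0\}$, $Y=\RR^3$, $C=\RR^3_+$ and $k^0=(1,1,1)$. In Lemma \ref{cone} take the midpoints of the sides of the triangle $G$ as the $m_k$, and the coordinate vectors as the $c_k$. This gives $d_1=(-1,1,1)$, $d_2=(1,-1,1)$ and $d_3=(1,1,-1)$. With $s(x)=\sum_j(x_j-1)_+$ and $M=1$, the three objectives are
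\[
f_i(x)=s(x)-2(x_i-1)_++\big(s(x)-\min_jx_j-2\big)_+,\qquad i=1,2,3.
\]
For this cone $C$-quasiconvexity means quasiconvexity of each component. By Proposition \ref{scalar}, the last sentence of Theorem \ref{plateau} is therefore false without some assumption on $C$.
\end{example}

For two objectives a different argument is available when $X$ is not reflexive.

\begin{proposition}\label{two}
If $\dim Y=2$ and $X$ is not reflexive, then question {\rm(D)} has a negative answer for some bounded $f\in\mathcal Q$.
\end{proposition}

\begin{proof}
Write $X=H\oplus\RR$ with $H$ a closed hyperplane, which is not reflexive. By James' theorem some $\phi\in H^*$ of norm one does not attain its norm. Then $p=1-\phi$ is positive on the closed unit ball of $H$, with infimum $0$.

Let $\xi_+,\xi_-$ generate $C^*$. Choose $d\in Y$ with $\langle\xi_\pm,d\rangle=\pm1$, and $M>0$ with $\pm d\le_CMk^0$. Define
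\[
f(z,t)=\frac t{p(z)}\,d\quad\text{on }D=\{(z,t):\|z\|\le1,\ |t|\le p(z)\},
\]
and $f=Mk^0$ outside $D$. The sublevel sets of each $f_\xi$, $\xi\in C^*$, are closed and convex. So $f\in\mathcal Q$, and clearly $0\in\Eff(X,f)$.

If $g\in\mathcal Q$ is uniformly close enough to $f$ on $D$, then
\begin{equation}\label{sides}
g_{\xi_\pm}(z,\mp p(z))<g_{\xi_\pm}(0)\qquad\text{whenever }\|z\|\le1.
\end{equation}
Let $\alpha>0$ and $L=L^C_g(g(0)+\alpha k^0)$. By \eqref{sides} with $z=0$ and Lemma \ref{radial}, the convex set $L$ contains $(0,\pm\delta)$ for some $\delta>0$. For $\|z\|\le1$, the segments from $(0,\delta)$ to $(z,-p(z))$ and from $(0,-\delta)$ to $(z,p(z))$ cross at
\[
\Big(\frac{\delta}{\delta+p(z)}\,z,\ 0\Big).
\]
Quasiconvexity of $g_{\xi_+}$ on the first segment and of $g_{\xi_-}$ on the second shows that this point belongs to $L$. Letting $p(z)\to0$ we get $\diam L\ge1$. Hence $(X,g)$ is not DH-wp at $0$.
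\end{proof}

Thus, for nonreflexive $X$ and $Y\neq\{0\}$, the answer to (D) is positive exactly when $\dim Y=1$. We do not know the answer for two objectives on a reflexive space.

\section{Non-genericity of DH-well-posedness for quasiconvex functions}\label{genericity}

Theorem \ref{plateau} does not exclude well-posedness at efficient solutions outside $W$. In this section we obtain an open set of problems which are ill-posed at all their efficient solutions. The construction needs the following property of the ordered space $Y$, which we verify for two spaces after the main theorem.

\begin{definition}
A \emph{rough curve} is a $C$-convex function $\gamma:\RR\to Y$, bounded on bounded sets, such that every nonempty open interval contains points $s<s'$ with
\[
|\langle\eta,\gamma(s')-\gamma(s)\rangle|\ge2\quad\text{for some }\eta\in C^*-C^*,\ \|\eta\|\le1.
\]
\end{definition}

Assume that $\dim X\ge2$ and that $\gamma$ is a rough curve. Real convex functions on $\RR$ are continuous, so $\dim Y\ge2$ and there is $d\in Y\setminus(C\cup-C)$. Put
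\[
\tilde\gamma(s)=\gamma(s)+Ms\,d+M'(|s|-2)_+k^0.
\]
This curve is $C$-convex. Taking first $M$ and then $M'$ large, we obtain
\begin{equation}\label{shape}
\tilde\gamma(1)\not\le_C\tilde\gamma(2),\qquad
\tilde\gamma(-1)\not\le_C\tilde\gamma(-2),\qquad
\tilde\gamma(\pm3)-\tilde\gamma(0)\in\rint C.
\end{equation}

Next we reparametrize $\tilde\gamma$ so that its oscillations take place on very short intervals. Let $(I_n)_{n\ge1}$ enumerate the nonempty open intervals with rational endpoints. Since $\tilde\gamma-\gamma$ is Lipschitz, there are intervals $J_n=[s_n,s_n']\subseteq I_n$ of length at most $2^{-n}$ and functionals $\eta_n=\eta_n^+-\eta_n^-$, with $\eta_n^\pm\in C^*$ and $\|\eta_n\|\le1$, such that
\begin{equation}\label{osc}
|\langle\eta_n,\tilde\gamma(s_n')-\tilde\gamma(s_n)\rangle|\ge1.
\end{equation}
Put $\Lambda_n=1+\|\eta_n^+\|+\|\eta_n^-\|$ and
\[
\varphi(s)=\inf\big(\{1\}\cup\{\Lambda_n^{-1}:s\in J_n\}\big),\qquad h(s)=\int_0^s\varphi(t)\,dt.
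\]
Almost every $s$ lies in only finitely many $J_n$, so $\varphi>0$ almost everywhere. Also $\varphi=1$ outside a set of measure at most $1$. Hence $h$ is an increasing $1$-Lipschitz homeomorphism of $\RR$, and
\begin{equation}\label{thin}
\tau_n:=h(s_n')-h(s_n)\le2^{-n}\Lambda_n^{-1}.
\end{equation}

Choose $e\in X$ and $\ell\in X^*$ with $\|e\|=\|\ell\|=\ell(e)=1$, and define
\begin{equation}\label{ridge}
f(x)=\tilde\gamma\big(h^{-1}(\ell(x))\big),\qquad U=\{x\in X:\|x\|<4\}.
\end{equation}
For $\xi\in C^*$ the function $f_\xi$ is a convex function of $h^{-1}(\ell(x))$, so it is continuous and quasiconvex. Thus $f\in\mathcal Q$, and $f$ is bounded on bounded sets.

The next lemma shows that nearby functions satisfy the quasiconvexity inequality for triples which are merely ordered by $\ell$, whether collinear or not.

\begin{lemma}\label{zigzag}
Let $g$ be $*$-quasiconvex, with $\|g(x)-f(x)\|\le\frac14$ on $U$. If $b\in U$, $a,a'\in X$ and $\ell(a)<\ell(b)<\ell(a')$, then
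\[
g_\xi(b)\le\max\{g_\xi(a),g_\xi(a')\}\qquad\forall\xi\in C^*.
\]
\end{lemma}

\begin{proof}
Suppose the inequality fails for some $\xi\in C^*$. Then there is $\theta>0$ such that
\begin{equation}\label{bad}
g_\zeta(b)>\max\{g_\zeta(a),g_\zeta(a')\}\qquad\forall\zeta\in C^*\text{ with }\|\zeta-\xi\|\le\theta.
\end{equation}
In particular $b\notin[a,a']$, so $a,a',b$ span an affine plane $\Pi$. Consider
\[
\Sigma=\{b+\lambda(b-a)+\lambda'(b-a'):\lambda,\lambda'>0\},
\]
an open subset of $\Pi$ with $b$ in its closure. If $x\in\Sigma$, then $b$ is a convex combination of $x,a,a'$. Hence $g_\zeta(x)\ge g_\zeta(b)$ for $\zeta$ as in \eqref{bad}. For these $\zeta$, quasiconvexity gives
\begin{equation}\label{descent}
g_\zeta(x')\le g_\zeta(x)\qquad\forall x\in\Sigma,\ \forall x'\in[x,a]\cup[x,a'].
\end{equation}

Choose $x^*\in\Sigma$ and $\rho>0$ such that the compact disc $\Delta=\{x\in\Pi:\|x-x^*\|\le2\rho\}$ lies in $\Sigma\cap U$ and $\ell(a)<\ell<\ell(a')$ on $\Delta$. There is $\kappa>0$ such that
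\[
\|x-a\|\le\kappa\,\ell(x-a),\qquad\|a'-x\|\le\kappa\,\ell(a'-x)\qquad\forall x\in\Delta.
\]
The image under $\ell$ of the concentric open disc of radius $\rho$ is an open interval. It contains $h(J_n)$ for infinitely many $n$.

Fix such an $n$, and take $x_0$ in the smaller disc with $\ell(x_0)=h(s_n)$. Move from $x_0$ towards $a'$ up to the point $x_1$ with $\ell(x_1)=h(s_n')$. Then move towards $a$ up to the point $x_2$ with $\ell(x_2)=h(s_n)$, and continue alternately. A step starting in $\Delta$ has length at most $\kappa\tau_n$. So $x_0,\dots,x_m\in\Delta$ for $m=\lfloor\rho/(\kappa\tau_n)\rfloor$.

Consider the seminorm on $Y^*$ given by
\[
V(\eta)=\sum_{i=1}^m|g_\eta(x_i)-g_\eta(x_{i-1})|,
\]
and let $R=\sup_U\|g\|<\infty$. For $\zeta$ as in \eqref{bad} the sum telescopes by \eqref{descent}, so $V(\zeta)\le2R\|\zeta\|$. If $\eta\in C^*$ and $\|\eta\|=\theta$, it follows that
\[
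V(\eta)\le V(\xi+\eta)+V(\xi)\le2R(2\|\xi\|+\theta).
\]
Therefore $V(\eta)\le K\|\eta\|$ on $C^*$, with $K$ independent of $n$. In particular $V(\eta_n)\le K\Lambda_n$.

On the other hand, \eqref{osc} and $\|g-f\|\le\frac14$ show that each term of $V(\eta_n)$ is at least $\frac12$. Hence $m\le2K\Lambda_n$, and \eqref{thin} gives
\[
\rho/\kappa\le(m+1)\tau_n\le(2K+1)2^{-n}.
\]
This cannot hold for infinitely many $n$.
\end{proof}

\begin{theorem}\label{main}
Let $\dim X\ge2$, assume that $Y$ admits a rough curve, and let $f\in\mathcal Q$ be given by \eqref{ridge}. There is $\varepsilon>0$ such that every $g\in\mathcal Q$ with $\|g(x)-f(x)\|\le\varepsilon$ on $U$ satisfies:
\begin{itemize}
\item[1.] $\Eff(X,g)\neq\emptyset$;
\item[2.] $\diam g^{-1}(g(\bar x))\ge2$ for every $\bar x\in\Eff(X,g)$.
\end{itemize}
Hence the functions whose problem is DH-wp at some efficient solution are not dense in $\mathcal Q$, and question {\rm(G)} has a negative answer.
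\end{theorem}

\begin{proof}
For $j=-3,\dots,3$ put $p_j=h(j)e$. Then $p_0=0$, $\|p_j\|\le3$ and $f(p_j)=\tilde\gamma(j)$. The conditions \eqref{shape} are open, so we can choose $\varepsilon\le\frac14$ such that
\begin{equation}\label{shapeg}
g(p_1)\not\le_Cg(p_2),\qquad g(p_{-1})\not\le_Cg(p_{-2}),\qquad g(p_{\pm3})-g(0)\in\rint C.
\end{equation}

We first show that
\begin{equation}\label{outside}
\ell(x)\notin[h(-3),h(3)]\ \Longrightarrow\ g(x)-g(0)\in C\setminus\{0\}.
\end{equation}
Let $\ell(x)>h(3)$ and $\xi\in G$. Lemma \ref{zigzag} gives $g_\xi(p_3)\le\max\{g_\xi(0),g_\xi(x)\}$. Since $g_\xi(p_3)>g_\xi(0)$, we get $g_\xi(x)>g_\xi(0)$. The case $\ell(x)<h(-3)$ is symmetric.

Next we show that
\begin{equation}\label{section}
x\in X,\ b\in U,\ \ell(b)=\ell(x)\ \Longrightarrow\ g(b)\le_Cg(x).
\end{equation}
Assume $\ell(x)\le0$; otherwise use $p_{-1},p_{-2}$ in place of $p_1,p_2$. If $g(x)\le_Cg(p_2)$, then Lemma \ref{zigzag} applied to $x,p_1,p_2$ gives $g(p_1)\le_Cg(p_2)$, contrary to \eqref{shapeg}. So $g(x)\not\le_Cg(p_2)$.

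Let $\alpha>0$. By Lemma \ref{radial} the set $L=L^C_g(g(x)+\alpha k^0)$ contains, besides $x$, a point $x'$ with $\ell(x')>\ell(x)$. By Lemma \ref{zigzag} it contains every $b'\in U$ with $\ell(x)<\ell(b')<\ell(x')$. Since $L$ is closed, it contains $b$. Letting $\alpha\to0$ proves \eqref{section}.

Let $T=[p_{-3},p_3]$. If $y$ runs through a chain in $(g(T),\le_C)$, the sets $T\cap L^C_g(y)$ are nonempty, compact and nested. So the chain has a lower bound in $g(T)$, and by Zorn's lemma $g(T)$ has a minimal element. By \eqref{outside} and \eqref{section}, every element of $g(X)$ lies above an element of $g(T)$. A minimal element of $g(T)$ is therefore minimal in $g(X)$, which proves part 1.

Finally let $\bar x\in\Eff(X,g)$. By \eqref{outside} we have $|\ell(\bar x)|\le3$. By \eqref{section} and efficiency, $g$ equals $g(\bar x)$ at all the points $\ell(\bar x)e+z$ with $z\in\ker\ell$ and $\|z\|<1$. Since $\ker\ell\neq\{0\}$, this proves part 2.
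\end{proof}

For these functions no scalarized problem $(X,g_\xi)$ with $\xi\in C^*$ is T-wp either, since a unique minimizer of $g_\xi$ would be an efficient solution violating part 2. It remains to exhibit rough curves.

\begin{example}
Let $Y$ be the Banach space of bounded Lipschitz functions $y:\RR\to\RR$, with norm $\max\{\sup|y|,\operatorname{Lip}(y)\}$. Let $C$ be the cone of nonnegative functions. It is closed, convex and pointed, and the constant $1$ is an interior point. Put
\[
\gamma(s)(t)=|s-t|-|t|.
\]
This is convex in $s$ for each $t$, so $\gamma$ is $C$-convex, and $\|\gamma(s)\|\le\max\{|s|,2\}$. For $s<s'$ the functional $\langle\eta,y\rangle=(y(s')-y(s))/(s'-s)$ belongs to $C^*-C^*$, has norm at most $1$, and satisfies $\langle\eta,\gamma(s)-\gamma(s')\rangle=2$. So $\gamma$ is a rough curve.
\end{example}

The second example shows that genericity fails for $C$-quasiconvex functions as well.

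\begin{example}
Let $Y=\RR\times\ell_\infty$ with the maximum norm. Define $A:\ell_\infty\to\ell_2$ by $Ay=(2^{-n}y_n)_{n\ge1}$, and let
\[
C=\{(t,y):t\ge\|Ay\|_2\},\qquad k^0=(1,0)\in\rint C.
\]
This cone is closed, convex and pointed. The functionals $\langle\xi_a,(t,y)\rangle=t+\langle a,Ay\rangle$ with $\|a\|_2\le1$ form a weak$^*$-compact convex set which defines $C$. By the bipolar theorem this set is $G$.

Put $\gamma(s)=(3s^2,(\sin ns)_{n\ge1})$. The second derivative of $\langle\xi_a,\gamma(s)\rangle$ is at least $6-\sum n^22^{-n}=0$, so $\gamma$ is $C$-convex. The coordinate functionals $(t,y)\mapsto y_n$ have norm one and belong to $C^*-C^*$. On any open interval $\sin ns$ takes both values $\pm1$ for large $n$. So $\gamma$ is a rough curve.

For this cone every $C$-quasiconvex function $g=(g_0,g_1)$ is $*$-quasiconvex. Indeed, let $a$ be a finitely supported unit vector and $\lambda>0$. Then
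\[
\{x:g_0(x)+\|\lambda a+Ag_1(x)\|_2-\lambda\le t\}=L^C_g(t+\lambda,-\lambda A^{-1}a),
\]
so the function on the left is quasiconvex. As $\lambda\to\infty$ it converges pointwise to $g_{\xi_a}$, which is therefore quasiconvex. Every point of the unit ball of $\ell_2$ is a weak limit of finitely supported unit vectors, and a second pointwise limit gives quasiconvexity of $g_\xi$ for all $\xi\in G$.

Hence Theorem \ref{main} gives a nonempty open set of $C$-quasiconvex $C$-lsc functions whose problems have efficient solutions and are DH-wp at none of them.
\end{example}

A rough curve is nowhere continuous in norm. The difference quotients of a $C$-convex curve are order bounded on compact intervals, so rough curves exist only when $C$ is not normal. Theorem \ref{main} thus answers (G) in the general setting of \cite{rocca}, but it leaves (G) open for normal cones, in particular for $\RR^m_+$, and functions bounded on bounded sets. Theorem \ref{plateau} has no such restriction on the cone.

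\end{document}
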